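# Kinetic-Optimal Discrete Flows: A Nearest-Point Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaul et al. (2025) determined the velocities and probability paths that minimize a symmetric kinetic energy on a finite state space. We give a shorter, self-contained proof of their result. On solutions of the Continuity Equation, the energy differs by a constant from the squared distance to one fixed array. The nearest non-negative array is its positive part, which is therefore the optimal flux. The same identity evaluates the minimum, and expanding one more square finds the optimal path. We use no Karush–Kuhn–Tucker (KKT) conditions and quote no theorem about geodesics. The path result also covers zero probabilities, including mask sources. For a point-mass target we give a second proof that looks at a single state.

## 1 Introduction

A discrete Flow Matching model is specified by a path of probability distributions and a Markov chain that follows it (Campbell et al., 2024; Gat et al., 2024). Shaul et al. (2025) choose both by minimizing a kinetic energy. They show that the optimal flux is a rectified gradient, that the optimal path is the square of a great circle, and that this path is a mixture when the target is a point mass. These are their Propositions B.1 and B.2, together with the consequences in their Section 4. We collect them as Theorem 3.1. Their evidence lower bound is a separate result and is not treated here.

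The original proof constructs two families of dual variables and verifies five KKT conditions. It then substitutes the optimal flux into the energy and evaluates a double sum as a variance. Minimality of great circles is taken as known, and the mixture is recovered by a trigonometric expansion. We replace these steps as follows.

1. The optimal flux comes from the fact that $[s]_+=\max\{s,0\}$ is the non-negative number nearest to $s$. This settles the sign constraint, optimality and uniqueness together.
2. The identity used in that step also gives the minimal energy, so no double sum has to be evaluated.
3. Minimality of the great circle is proved by expanding a square, which also gives uniqueness and a stability bound. The mixture form then follows from normalization.
4. For the conditional paths used in training, Cauchy–Schwarz at the target state gives an independent proof that needs neither a Laplacian nor a hypersphere.

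The tools are classical and are credited in Section 4. Our contribution is the shorter derivation.

## 2 Background: Fluxes and kinetic energy

**Probability paths.** Let $\mathcal T$ be a finite set and let $p,q$ be probability mass functions (PMFs) on it. A *path* is an absolutely continuous family of PMFs $(p_t)_{t\in[0,1]}$ with $p_0=p$ and $p_1=q$. Statements about time derivatives and fluxes, including uniqueness, are meant for almost every $t$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^{\mathcal T}$. Squares and square roots of vectors are taken entrywise.

**Fluxes and velocities.** A *flux* for a path is a measurable family $j_t(x,z)\ge0$, $x\ne z$, describing flow from $z$ to $x$, such that

$$
\sum_{z\ne x}\big(j_t(x,z)-j_t(z,x)\big)=\dot p_t(x),\quad x\in\mathcal T.\qquad\blacktriangleright\ \text{Continuity Equation}\tag{1}
$$

Its velocity is $u_t(x,z)=j_t(x,z)/p_t(z)$ when $p_t(z)>0$, and zero otherwise. The diagonal is fixed by $\sum_xu_t(x,z)=0$.

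**Kinetic energy.** Given measurable weights $w_t(x,z)>0$, put $\rho_t(x,z)=p_t(z)/w_t(x,z)$. The quantity to be minimized is

$$
\mathcal K=\int_0^1\|j_t\|^2\,dt,\qquad \|j_t\|^2=\sum_{x\ne z}\frac{j_t(x,z)^2}{\rho_t(x,z)}.\qquad\blacktriangleright\ \text{Kinetic Energy}\tag{2}
$$

The sum is over ordered pairs. As in Shaul et al. (2025), a term with $\rho_t(x,z)=0$ counts as $0$ if $j_t(x,z)=0$ and as $\infty$ otherwise. The energy is *symmetric* if $\rho_t(x,z)=\rho_t(z,x)$.

## 3 Kinetic optimal fluxes and paths

We describe the optimizers first for a fixed path and then with the path free. The complete proof is in Appendix A.

### 3.1 The optimal flux

For a fixed path, consider the linear system

$$
\sum_{z\neq x}\rho_t(x,z)\big(f_t(x)-f_t(z)\big)=\dot p_t(x),\qquad x\in\mathcal T.\tag{3}
$$

From a solution $f_t$, form

$$
g_t(x,z)=\rho_t(x,z)\big(f_t(x)-f_t(z)\big),\qquad j_t^\star=[g_t]_+ .\tag{4}
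$$

The key observation is that all fluxes for the path have the same inner product with $g_t$. The flux of least norm is therefore the flux nearest to $g_t$.

**Closed forms.** If $\rho_t(x,z)=\tau_t(x)\tau_t(z)$ with $\tau_t>0$, take $f_t(x)=\dot p_t(x)/\big(\tau_t(x)\sum_s\tau_t(s)\big)$. Then

$$
g_t(x,z)=\frac{\tau_t(z)\dot p_t(x)-\tau_t(x)\dot p_t(z)}{\sum_s\tau_t(s)},
$$

and summing over $z$ verifies (3), because $\sum_z\dot p_t(z)=0$. The choice $\tau_t=p_t$, that is, $w_t(x,z)=1/p_t(x)$, gives

$$
f_t=\dot p_t/p_t,\qquad j_t^\star(x,z)=\big[p_t(z)\dot p_t(x)-p_t(x)\dot p_t(z)\big]_+ .\tag{5}
$$

### 3.2 The optimal path

With this last weight, the substitution $a_t=\sqrt{p_t}$ leads to the following problem over absolutely continuous curves:

$$
\min_a\int_0^1|\dot a_t|^2dt\quad\text{s.t.}\quad|a_t|=1,\quad a_0=\sqrt p,\quad a_1=\sqrt q.\qquad\blacktriangleright\ \text{Hypersphere problem}\tag{6}
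$$

We assume $p\ne q$ when optimizing the path. If $p=q$, the constant path with zero flux is the only pair of energy zero. Define

$$
\Omega=\arccos\big(\sqrt p\cdot\sqrt q\big)\in\big(0,\tfrac\pi2\big],\qquad
\gamma_t=\frac{\sin((1-t)\Omega)}{\sin\Omega}\sqrt p+\frac{\sin(t\Omega)}{\sin\Omega}\sqrt q .\tag{7}
$$

**Theorem 3.1** (Kinetic optimality; Shaul et al., 2025).

**(a)** *Fix a path $p_t>0$ and a symmetric energy. Then (3) has a solution, unique up to an additive constant, and $j_t^\star$ in (4) is the unique flux minimizing $\|j_t\|^2$. Hence it minimizes $\mathcal K$, uniquely when the minimum is finite.*

*In the remaining parts, $\rho_t(x,z)=p_t(x)p_t(z)$.*

**(b)** *For a fixed path, the least value of $\mathcal K$ is $4\int_0^1|\dot a_t|^2dt$ with $a_t=\sqrt{p_t}$, read as $\infty$ if $a$ is not absolutely continuous. When finite, it is attained only by the flux (5).*

**(c)** *Minimizing $\mathcal K$ over paths and fluxes is equivalent to (6). The unique minimizer is $p_t^\star=\gamma_t^2$ with the flux (5), and its energy is $4\Omega^2$.*

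**(d)** *If $q=\delta_{x_1}$, then $\Omega=\arccos\sqrt{p(x_1)}$ and the minimizer is*

$$
p_t^\star=(1-\kappa_t)\,p+\kappa_t\,\delta_{x_1},\qquad\kappa_t=1-\frac{\sin^2((1-t)\Omega)}{\sin^2\Omega},\tag{8}
$$

$$
j_t^\star(x,z)=\lambda_t\,p_t^\star(z)\,\delta_{x_1}(x),\qquad\lambda_t=\frac{\dot\kappa_t}{1-\kappa_t}=2\Omega\cot((1-t)\Omega).\tag{9}
$$

*Thus $u_t^\star(x,z)=\lambda_t(\delta_{x_1}(x)-\delta_z(x))$ whenever $p_t^\star(z)>0$.*

The original Proposition B.2 assumes $p_t>0$, whereas (b)–(d) do not. Its proof prints the factor $4$ in (b) as $2$, which does not affect the minimizer.

## 4 Related Work

**Least-energy flows.** The closest classical result is Thomson's principle, which says that an electrical current has the least energy among signed flows with the same sources (Doyle and Snell, 1984). We borrow the summation by parts from its proof. One can also deduce part (a) from that principle by cancelling opposite fluxes, minimizing over signed flows and converting back, while tracking equality at each stage. The nearest-point argument replaces these stages by a single one. It is an instance of the Lagrangian sufficiency idea (Everett, 1963). He et al. (2026) treat the signed problem with Lagrange multipliers, and rectified gradients appear in the upwind transport of Esposito et al. (2021).

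**Great circles and speed limits.** The square-root picture of the simplex goes back to Bhattacharyya (1943) and Rao (1945). Davis et al. (2024) and Cheng et al. (2025) use it for flow matching. Expanding the energy and using the sphere constraint to make the cross term quadratic is a known device for harmonic maps; compare Jäger and Kaul (1983) and Hong (2000). Appendix B combines Cauchy–Schwarz across a cut, as in Nash-Williams (1959), with the integration used in the speed limit of Mandelstam and Tamm (1945).

**Kinetic optimal schedulers.** Zhang and Syed (2025) and Yang et al. (2026) optimize the time parametrization of a prescribed curve of distributions. Guo et al. (2026) compare the flux (5) with fluxes of least total jump rate. The last two works take the kinetic optimality result from Shaul et al. (2025), whose proof is the only earlier one we know for the whole theorem.

## 5 Conclusion

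Both halves of the kinetic optimality theorem follow by expanding a square and using the constraint to evaluate the cross term. For the flux, the Continuity Equation makes the cross term constant. For the path, normalization makes it a quadratic term too small to offset the leading one.

## References

- A. Bhattacharyya. On a measure of divergence between two statistical populations defined by their probability distributions. *Bull. Calcutta Math. Soc.* 35, 1943.
- A. Campbell, J. Yim, R. Barzilay, T. Rainforth, T. Jaakkola. Generative flows on discrete state-spaces. *ICML*, 2024.
- C. Cheng, J. Li, J. Fan, G. Liu. α-Flow: A unified framework for continuous-state discrete flow matching models. arXiv:2504.10283, 2025.
- O. Davis et al. Fisher flow matching for generative modeling over discrete data. arXiv:2405.14664, 2024.
- P. G. Doyle, J. L. Snell. *Random Walks and Electric Networks*. MAA, 1984.
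- A. Esposito, F. S. Patacchini, A. Schlichting, D. Slepčev. Nonlocal-interaction equation on graphs: gradient flow structure and continuum limit. *Arch. Ration. Mech. Anal.*, 2021. arXiv:1912.09834.
- H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Oper. Res.* 11, 1963.
- I. Gat et al. Discrete flow matching. *NeurIPS*, 2024.
- X. Guo, J. Zhang, L. Zhou. The activity geometry of discrete generative sampling. arXiv:2611.32380, 2026.
- Y. He, T. Jiang, Z. Lei, S. Wang, C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.
- M.-C. Hong. On the Jäger–Kaul theorem concerning harmonic maps. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 17, 2000.
- W. Jäger, H. Kaul. Rotationally symmetric harmonic maps from a ball into a sphere and the regularity problem for weak solutions of elliptic systems. *J. Reine Angew. Math.* 343, 1983.
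- L. Mandelstam, I. Tamm. The uncertainty relation between energy and time in non-relativistic quantum mechanics. *J. Phys. USSR* 9, 1945.
- C. St. J. A. Nash-Williams. Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.* 55, 1959.
- C. R. Rao. Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* 37, 1945.
- N. Shaul, I. Gat, M. Havasi, D. Severo, A. Sriram, P. Holderrieth, B. Karrer, Y. Lipman, R. T. Q. Chen. Flow matching with general discrete paths: A kinetic-optimal perspective. *ICLR*, 2025. arXiv:2412.03487.
- D. Yang, Y. Cai, H. Zhang, Y. Saito, H. Saruwatari. Kinetic-optimal scheduling with moment correction for metric-induced discrete flow matching in zero-shot text-to-speech. arXiv:2605.09386, 2026.
- L. Zhang, S. Syed. The cosine schedule is Fisher-Rao-optimal for masked discrete diffusion models. arXiv:2508.04884, 2025.

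## A Proof of kinetic optimality

**Proposition A.1** (Nearest non-negative flux). *Part (a) holds, and $\|j_t^\star\|^2=f_t\cdot\dot p_t$.*

*Proof.* Fix $t$ and drop it from the notation. Write $Lf$ for the left side of (3). If $Lf=0$, then at a maximum point $x$ of $f$ all summands are non-negative, hence zero, so $f$ is constant. Thus $\ker L$ consists of the constants. By symmetry every $Lf$ sums to zero. Counting dimensions, $L$ maps onto the vectors of sum zero, which include $\dot p$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of the norm in (2). For every $j$ satisfying (1),

$$
\langle j,g\rangle=\sum_{x\ne z}j(x,z)\big(f(x)-f(z)\big)=f\cdot\dot p .\tag{10}
$$

So on such $j$, the quantities $\|j\|^2$ and $\|j-g\|^2$ differ by a constant. Among *all* non-negative arrays, $\|j-g\|^2$ is uniquely minimized, entry by entry, at $j^\star=[g]_+$. This array satisfies (1): since $g$ is antisymmetric, $j^\star(x,z)-j^\star(z,x)=g(x,z)$, and (1) becomes (3). Hence it is the unique optimal flux.

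Finally, $[s]_+^2=[s]_+s$, so $\|j^\star\|^2=\langle j^\star,g\rangle=f\cdot\dot p$ by (10). ∎

**Proposition A.2** (Energy of a path). *Part (b) holds.*

*Proof.* If $p_t>0$, then Proposition A.1 and (5) give the unique optimal flux, with

$$
\|j_t^\star\|^2=f_t\cdot\dot p_t=\sum_x\frac{\dot p_t(x)^2}{p_t(x)}=4|\dot a_t|^2 .
$$

This proves (b) under the original positivity hypothesis.

To allow zeros, fix an interior time at which the path is differentiable, and let $S$ be the support of $p_t$. Off $S$ we have $\dot p_t=0$, since zero is a minimum. Both the flux (5) and every flux of finite norm vanish outside $S\times S$. The argument above, applied on $S$, gives the minimum $4|b_t|^2$, where $b_t=\dot p_t/(2\sqrt{p_t})$ on $S$ and $b_t=0$ elsewhere.

If $b\in L^2$, then $\partial_t\sqrt{p_t(x)+\varepsilon}$ tends to $b_t(x)$ as $\varepsilon\downarrow0$, dominated by $|b_t(x)|$. Hence $a_t=a_0+\int_0^tb_s\,ds$, so $a$ is absolutely continuous and $\dot a=b$. Conversely, if $a$ is absolutely continuous with $\dot a\in L^2$, then $|b_t|\le|\dot a_t|$, so $b\in L^2$. ∎

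**Proposition A.3** (Great circle). *Every curve admissible in (6) satisfies*

$$
\int_0^1|\dot a_t|^2dt\ \ge\ \Omega^2+(4-\Omega^2)\max_t|a_t-\gamma_t|^2,\tag{11}
$$

*and part (c) holds.*

*Proof.* Write $\sqrt q=\cos\Omega\,\sqrt p+\sin\Omega\,e$, where $e$ is a unit vector orthogonal to $\sqrt p$. Then $\gamma_t=\cos(t\Omega)\sqrt p+\sin(t\Omega)\,e$, so

$$
|\gamma_t|=1,\qquad|\dot\gamma_t|=\Omega,\qquad\ddot\gamma_t=-\Omega^2\gamma_t .
$$

Let $a=\gamma+h$ be admissible with finite energy. Then $h_0=h_1=0$, and $|a_t|=1$ gives $2\gamma_t\cdot h_t=-|h_t|^2$. Expand the square and integrate the cross term by parts:

$$
\int_0^1|\dot a|^2
=\Omega^2+\int_0^1|\dot h|^2+2\Omega^2\int_0^1\gamma\cdot h
=\Omega^2+\int_0^1|\dot h|^2-\Omega^2\int_0^1|h|^2 .
$$

Put $M=\max_t|h_t|$. The curve $h$ starts at $0$, reaches distance $M$ and returns, so $\int|\dot h|^2\ge\big(\int|\dot h|\big)^2\ge4M^2$. Also $\int|h|^2\le M^2$. This proves (11).

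Since $\Omega\le\pi/2<2$, the curve $\gamma$ is the unique minimizer of (6), with value $\Omega^2$. By (b), minimizing $\mathcal K/4$ is problem (6) restricted to non-negative curves. The restriction changes nothing, because $\gamma_t\ge0$ by (7). This proves (c). ∎

**Point-mass targets: proof of (d).** Let $q=\delta_{x_1}$. By (7), $\gamma_t^2$ agrees with the mixture (8) away from $x_1$. Both sum to one, so they also agree at $x_1$.

Differentiating (8) gives $\dot p_t^\star=\lambda_t(\delta_{x_1}-p_t^\star)$ for $t<1$, with $\lambda_t\ge0$. The flux (5) is therefore

$$
\lambda_t\big[p_t^\star(z)\delta_{x_1}(x)-p_t^\star(x)\delta_{x_1}(z)\big]_+ .
$$

For $x\ne z$ at most one of the two terms is nonzero, which gives (9). This completes the proof of Theorem 3.1. ∎

## B A one-state proof for conditional paths

This appendix proves (d) again, without using Appendix A. A reader interested only in the optimality of mixture paths needs nothing else.

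**Proposition B.1** (Optimal mixture). *Let $\rho_t(x,z)=p_t(x)p_t(z)$ and $q=\delta_{x_1}\ne p$. Then $\mathcal K\ge4\Omega^2$, with equality exactly for the pair (8)–(9).*

*Proof.* Assume $\mathcal K<\infty$. Write $m_t=p_t(x_1)=\cos^2\theta_t$ with $\theta_t\in[0,\pi/2]$, so that $\theta_0=\Omega$ and $\theta_1=0$. Since $\sum_{z\ne x_1}\rho_t(x_1,z)=m_t(1-m_t)$, equation (1) at $x_1$ and Cauchy–Schwarz give

$$
\dot m_t\le\sum_{z\ne x_1}j_t(x_1,z)\le\|j_t\|\sqrt{m_t(1-m_t)} .\tag{12}
$$

Divide by $\sqrt{m_t(1-m_t)+\varepsilon}$, integrate, and let $\varepsilon\downarrow0$. A primitive of $1/\sqrt{m(1-m)}$ is $-2\arccos\sqrt m$, so

$$
2(\theta_s-\theta_t)\le\int_s^t\|j_r\|\,dr,\qquad 0\le s\le t\le1.\tag{13}
$$

In particular, $2\Omega\le\int_0^1\|j_t\|\,dt\le\sqrt{\mathcal K}$.

The pair (8)–(9) attains this bound. It satisfies (1), it has $m_t=\cos^2((1-t)\Omega)$, and $\|j_t\|^2=\lambda_t^2(1-m_t)/m_t=4\Omega^2$ for $0<t<1$.

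Conversely, suppose $\mathcal K=4\Omega^2$. Then $\|j_t\|=2\Omega$ almost everywhere, and (13) on $[0,t]$ and $[t,1]$ forces $\theta_t=(1-t)\Omega$. So both inequalities in (12) are equalities. Equality in Cauchy–Schwarz makes $j_t(x,z)$ a multiple of $p_t(z)\delta_{x_1}(x)$, and the first equality identifies the multiple as $\dot m_t/(1-m_t)=\lambda_t$. For $z\ne x_1$, equation (1) now reads $\dot p_t(z)=-\lambda_tp_t(z)$. Its solution is $p_t(z)=(1-\kappa_t)p(z)$, which gives (8)–(9). ∎
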